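# Finding Connected Equitable Cake Divisions in SANN Instances: Three Agents versus Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar, Sricharan and Vaish used Sperner's lemma to show that *some agent nonnegative* (SANN) instances admit connected equitable cake divisions, even though parts of the cake may have negative value. We ask when binary search can replace Sperner's lemma, as it can for nonnegative additive valuations. We consider additive valuations with bounded densities, and cut queries that return the nearest point of a requested value. For three agents, $O(\log^2(1/\varepsilon))$ queries find an $\varepsilon$-equitable division of any SANN instance. For any fixed number $n\ge4$ of agents, deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ queries, even on value-ordered instances and even if they may reorder the agents. Without cut queries, the deterministic complexity for three agents is $\Theta(\varepsilon^{-2/3})$. The same tight bound holds for finding an approximate intersection of two Lipschitz curves that cross a square.

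## 1 Introduction

In cake-cutting, the interval $[0,1]$ is shared among $n$ agents who value its parts differently. A division is *connected* if every agent gets an interval, and *equitable* if all agents get the same value. For nonnegative additive valuations, such a division is easy to approximate. One guesses the common value, lets the agents cut off pieces of that value in turn, and corrects the guess by binary search. This takes $O(n\log(n/\varepsilon))$ queries [CP12].

Bhaskar, Sricharan and Vaish [BSV24] extended the existence of connected equitable divisions to SANN instances, where values may be negative. One of their main examples is the class of *value-ordered* instances, in which earlier agents value every prefix of the cake at least as much as later agents do. Their proof uses Sperner's lemma, and they leave efficient computation for general additive valuations open.

We ask a question about the instances that their theorem covers: *is the division it guarantees still within reach of binary search?* There is reason to expect so. Additive valuations are functions of one variable, and each cut affects only two agents, which leaves little room to hide a hard fixed-point problem. We show that the answer is yes for three agents and no for four.

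**Our Contributions.** Throughout, valuations are additive with bounded densities, and $n$ is fixed. Table 1 summarizes the deterministic bounds.

- For three agents, $O(\log^2(1/\varepsilon))$ evaluation and cut queries suffice on every SANN instance (Theorem 1). Here a cut query returns the nearest point of the requested value.
- For three agents and evaluation queries alone, the deterministic complexity is $\Theta(\varepsilon^{-2/3})$ (Theorems 2 and 3). Thus cut queries give an exponential saving. For nonnegative bounded densities, by contrast, bisection approximates a cut query with logarithmically many evaluations.
- For $n\ge4$, deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ queries and randomized ones need $\Omega(\varepsilon^{-1/4})$, even with cut queries (Theorem 4). The hard instances are value-ordered, every agent values the cake at $1$, and the algorithm may use any ordering of the agents.
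- The deterministic query complexity of the crossing-curves problem for Lipschitz curves is $\Theta(\varepsilon^{-2/3})$ (Corollary 1).

| Agents | Evaluation queries only | Evaluation and cut queries |
|---|---|---|
| $2$ | $O(\log(1/\varepsilon))$ | $O(\log(1/\varepsilon))$ |
| $3$ | $\Theta(\varepsilon^{-2/3})$ | $O(\log^2(1/\varepsilon))$ |
| $\ge4$ | $\Omega(\varepsilon^{-2/3})$, $O(1/\varepsilon)$ | $\Omega(\varepsilon^{-1/2})$, $O(1/\varepsilon)$ |

*Table 1: Deterministic query complexity on additive SANN instances with bounded densities. The first row and the $O(1/\varepsilon)$ bounds are elementary (Section 2).*

### Related Work

For nonnegative additive valuations, the algorithm above is due to Cechlárová and Pillárová [CP12]. Procaccia and Wang [PW17] and Brânzei and Nisan [BN22] proved lower bounds that are nearly logarithmic and logarithmic, respectively, in $1/\varepsilon$.

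Hollender and Rubinstein [HR23] proved a polynomial lower bound on evaluation queries for connected envy-free division among four identical non-monotone agents. Hollender, Maystre and Risse [HMR26] did so for three. For identical agents, envy-freeness coincides with equitability. However, these hard instances are necessarily non-additive, since identical additive agents can simply cut off $1/n$ of the total value in turn. Farhadi and Hajiaghayi [FH26] proved impossibility results for envy-free division with signed additive valuations. Those results rely on unbounded total variation, which we exclude.

Adler, Daskalakis and Demaine [ADD16] introduced the problem of finding a crossing of two curves, and [HMR26] proved a polynomial query lower bound for it. We know of no earlier matching upper and lower bounds. Mackenzie and Suzuki [MS26] adapted the curves of [HMR26] to show that connected envy-free division among seven nonnegative additive agents takes $\Omega(\varepsilon^{-1/3})$ evaluation and cut queries.

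Our lower bounds follow the plan of [HMR26, MS26]: hide a path in two curves, encode the curves in valuations, and answer each query with a few probes of the path. We contribute the two layouts that give the exponents $2/3$ and $1/2$, and an encoding in equitability constraints. The encoding of [MS26] cannot serve here, because it uses positive densities, for which equitability is easy.

Our algorithms keep a region of odd index while bisecting, an idea used for cake-cutting by Deng, Qi and Saberi [DQS12]. The first is related to the parity proof of the mountain climbing theorem [GPY89]. The second samples a Lipschitz curve more finely near a given point, as Baran and Demaine [BD03] do.

## 2 Preliminaries

**Valuations.** Agent $i\in\{1,\dots,n\}$ has a density $f_i:[0,1]\to[-3,3]$ and a cumulative distribution function (cdf) $F_i(t)=\int_0^tf_i$. Her value for $[s,t]$ is $F_i(t)-F_i(s)$. The constant $3$ can be changed by rescaling the values and $\varepsilon$.

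**Equitability.** A *division* consists of cuts $0=t_0\le t_1\le\dots\le t_n=1$ and an ordering $\pi$. Agent $\pi(k)$ receives $[t_{k-1},t_k]$. The division is *$\varepsilon$-equitable* if the agents' values for their own pieces differ pairwise by at most $\varepsilon$.

**SANN and value-ordered instances.** An instance is *SANN* if, in every division with the identity ordering, some agent gets a piece of positive length and nonnegative value. It is *value-ordered* if $F_1\ge\dots\ge F_n$ pointwise.

**Proposition 1** ([BSV24]). *A SANN instance has an equitable division with the identity ordering. A value-ordered instance with $F_n(1)\ge0$ is SANN.*

**Queries.** An *evaluation query* returns $F_i(x)$. A *cut query* specifies an agent $i$, a point $x$, a level $y$ and a direction. It returns the nearest point in that direction from $x$, possibly $x$ itself, at which $F_i=y$, or it reports that there is none. For nonnegative valuations, these are the usual Robertson–Webb queries up to a constant factor and a tie-breaking rule.

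We count queries in the worst case. Randomized algorithms must succeed with probability at least $2/3$. Implicit constants may depend on $n$, and distances in the plane are in the maximum norm.

**Elementary bounds.** For two agents, bisection on the single cut takes $O(\log(1/\varepsilon))$ evaluations. For any $n$, rounding the division of Proposition 1 shows that some division on a grid of mesh $\varepsilon/12$ is $\varepsilon$-equitable. Hence $O(1/\varepsilon)$ evaluations suffice.

## 3 Algorithms for Three Agents

Fix a three-agent SANN instance, rescaled so that the cdfs are $1$-Lipschitz. Put
$$F(s)=F_1(s),\qquad H(s)=F_2(s),\qquad G(t)=F_3(1)-F_3(t).$$
Extend $F,H,G$ continuously to $\mathbb R$ with slopes $1,0,-1$, respectively, outside $[0,1]$. The SANN property gives $F(1),H(1),G(0)\ge0$. Applying it also to the cuts $(x,x)$, we get
$$\max\{F(x),G(x)\}\ge0\quad\text{for all }x\in\mathbb R.\tag{1}$$

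Call $(s,t)\in\mathbb R^2$ *$\theta$-balanced* if $s\le t$ and the numbers $F(s)$, $H(t)-H(s)$, $G(t)$ differ pairwise by at most $\theta$.

**Lemma 1.** *If $(s,t)$ is $\theta$-balanced, then moving $s$ and $t$ to their nearest points in $[0,1]$ gives a $\theta$-equitable division.*

*Proof.* Let $K$ be the interval spanned by the three numbers. We show that every agent's value lies in $K$. Agent 2 gets $H(t)-H(s)$. Agent 1 gets $F(s)$ if $s\in[0,1]$. If $s>1$, she gets $F(1)$, which lies between $H(t)-H(s)=0$ and $F(s)$. If $s<0$, she gets an empty piece, of value $0>F(s)$. Agent 3 is symmetric.

Thus every agent with a nonempty piece has her value in $K$, and the SANN property gives $\max K\ge0$. So the value $0$ in the last case also lies in $K$. ∎

### 3.1 With Cut Queries

Color $(s,t)$ *red* if $s<t$ and $H(t)-H(s)>F(s)$, and *blue* otherwise.

**Lemma 2.** *If a red point $(s,t)$ is within distance $\delta$ of a blue point and $|F(s)-G(t)|\le\theta$, then $(s,t)$ is $O(\theta+\delta)$-balanced.*

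*Proof.* Let $(s',t')$ be the blue point. If $s'<t'$, then $0<H(t)-H(s)-F(s)\le3\delta$, and we are done. Otherwise $t-s\le2\delta$, so $|H(t)-H(s)|\le2\delta$ and $F(s)<2\delta$. Inequality (1) at $s$ gives $F(s)\ge-\theta-2\delta$. ∎

The algorithm searches over rectangles whose corners alone certify that they contain a solution.

**Frames.** A *$\tau$-frame* consists of:

- two closed intervals $I,J$, possibly degenerate;
- a *window* $[a,b]\subseteq[-1,1]$ containing $F(I)\cup G(J)$;
- a tag, *low* or *high*, on each of the two ends of $I$ and of $J$.

The value at an end (of $F$ for $I$, and of $G$ for $J$) must be at most $a+\tau$ if the end is low, and at least $b-\tau$ if it is high. A corner of $I\times J$ is *matched* if its two ends have the same tag. At such a corner, $|F(s)-G(t)|\le\tau$. The frame is *odd* if an odd number of its four corners are both matched and red.

**Lemma 3.** *Given an odd $\tau$-frame, $O(\log(1/\delta))$ queries find an odd $(\tau+\delta)$-frame whose intervals lie inside the old ones, with at least one of them at most half as long as before.*

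*Proof.* Let $s_0,t_0$ be the midpoints of $I,J$, and let $[a_0,b_0]$ be the interval spanned by $F(s_0)$ and $G(t_0)$. For $\lambda\in[0,1]$, let $[a_\lambda,b_\lambda]$ interpolate linearly between $[a_0,b_0]$ and $[a,b]$.

For $\lambda<1$, define $I_\lambda$ by moving from $s_0$ in each direction until $F\in\{a_\lambda,b_\lambda\}$. Tag the resulting end low if $F=a_\lambda$ there, and high otherwise. If no such point is met inside $I$, use the end of $I$ with its old tag. Define $J_\lambda$ in the same way from $t_0$ and $G$. This takes $O(1)$ queries and gives a $\tau$-frame $R_\lambda$ with window $[a_\lambda,b_\lambda]$. Let $R_1$ be the given frame. By the intermediate value theorem, $I_\lambda$ and $J_\lambda$ grow with $\lambda$.

The frame $R_0$ is even, because both ends of $I_0=\{s_0\}$ have the same tag. Binary search therefore finds $\lambda<\mu\le\lambda+\delta/2$ with $R_\lambda$ even and $R_\mu$ odd.

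The tagged ends of $I_\lambda$ and $J_\lambda$ split $I_\mu\times J_\mu$ into nine rectangles. Each is a $(\tau+\delta)$-frame with window $[a_\mu,b_\mu]$. Each of the four outer corners belongs to one of these frames, and every other corner belongs to two or four. Hence one of the nine frames is odd. It is not the central one, $R_\lambda$. So one of its intervals lies on one side of the corresponding midpoint. ∎

**Theorem 1.** *For every three-agent additive SANN instance with bounded densities, an $\varepsilon$-equitable division with the identity ordering can be found deterministically with $O(\log^2(1/\varepsilon))$ evaluation and cut queries.*

*Proof.* Start with the $0$-frame given by $I=[-1,2-F(1)]$, $J=[G(0)-1,2]$ and the window $[-1,1]$. Its low corner $(-1,2)$ is red, since $H(1)\ge0>F(-1)$. Its high corner has $s>t$ and is blue. So the frame is odd.

Let $\delta=\varepsilon^2$. After $O(\log(1/\delta))$ applications of Lemma 3, we have an odd $\tau$-frame with $\tau=O(\delta\log(1/\delta))$ in which one interval has length at most $\delta$.

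If the ends of that interval have the same tag, the matched corners come in pairs at distance at most $\delta$. Some pair has two colors, and Lemma 2 applies.

Otherwise $b-a\le2\tau+\delta$, so $|F(s)-G(t)|\le2\tau+\delta$ on the whole rectangle. There are exactly two matched corners, one red and one blue. Bisecting the segment between them gives two points to which Lemma 2 applies.

In both cases we obtain an $O(\tau+\delta)$-balanced point. For small $\varepsilon$, Lemma 1 finishes the proof. ∎

### 3.2 Without Cut Queries

Let $T$ be a large integer, $\delta=10/T$, and $x_i=-5+i\delta$ for $0\le i\le T$. Define two sequences of points:

- $A_i$ is $\delta^{-1}\big(F(x_i),\,F(x_i)+H(x_i)\big)$, rounded to the lattice $\mathbb Z^2$;
- $B_i$ is $\delta^{-1}\big(G(x_i),\,H(x_i)\big)$, rounded to the lattice $\mathbb Z^2+(\sqrt2,\sqrt3)$.

Each point costs $O(1)$ evaluations, and consecutive points of a sequence are within distance $3$. No point of one lattice lies on a line through two points of the other.

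A *contact* is a pair $i\le j$ with $\|A_i-B_j\|\le6$. A contact gives an $O(\delta)$-balanced point $(x_i,x_j)$.

**Chains.** A *link* is an index interval $[i,j]$, $i<j$, in one of the sequences, whose two endpoints have been queried. It has *weight* $j-i$ and is drawn as the segment between its endpoints. A *chain* $P$ is a multiset of links from one sequence. We write $|P|$ for its total weight and $+$ for multiset union.

The *boundary* $\partial P$ consists of the lattice points that occur an odd number of times as endpoints. All our chains have at most two boundary points. Viewed as a multigraph on lattice points, such a chain decomposes into *parts*: simple cycles and, if $\partial P\neq\emptyset$, one simple path with the same boundary.

For chains $P,Q$ from different sequences, let $P\cdot Q$ be the number of crossing pairs of links, modulo $2$.

**Safety.** A link is *safe* for a point $b$ of the other lattice if it has weight $1$, or if $b$ lies outside the convex hull of all points indexed by the link. A chain is safe if all its links are. Subdividing or discarding links preserves safety.

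If $P$ is safe for the points of $\partial Q$, subdividing a link of $P$ does not change $P\cdot Q$. Indeed, the old link and the two new links bound a triangle that contains no point of $\partial Q$.

**Securing a chain.** To *secure* $P$ for a point $b$, let $h$ run downward through the powers of two from $2^{\lfloor\log_2|P|\rfloor}$ to $1$. In each round:

1. Replace the chain by at most one of its parts.
2. Bisect every link of weight in $(h,2h]$ whose first endpoint is within distance $6h$ of $b$.

**Lemma 4.** *However the parts are chosen, securing $P$ takes $O(|P|^{2/3})$ queries and produces a chain that is safe for $b$.*

*Proof.* Links created in round $h$ or later have weight at most $h$. So a final link of weight in $(h,2h]$ was present in round $h$ and was not bisected. Its points are within $6h$ of its first endpoint, and $b$ is not. Hence it is safe.

After step 1, each lattice point is an endpoint of at most two links. Round $h$ therefore bisects $O(h^2)$ links. It also bisects at most $|P|/h$ links. Summing the smaller of these bounds over powers of two gives $O(|P|^{2/3})$. ∎

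**Lemma 5.** *Let $P$ be an $A$-chain and $Q$ a $B$-chain, both of weight $O(T)$. Suppose that each is safe for the boundary of the other and that $P\cdot Q=1$. Then $O(T^{2/3})$ queries find an index $i$ in a link of $P$ and an index $j$ in a link of $Q$ with $\|A_i-B_j\|\le6$.*

*Proof.* Replace $Q$ by a part that crosses $P$ an odd number of times. If $|Q|\ge2$, split it into two arcs $Q_1,Q_2$ of weight at most $\lceil|Q|/2\rceil$, subdividing at most one link.

Secure $P$ for each of the at most three points of $\partial Q_1\cup\partial Q_2$. In step 1, always keep a part that crosses $Q$ an odd number of times. This preserves $P\cdot Q=1$, and $\partial P$ either stays the same or becomes empty. Now replace $Q$ by an arc $Q_r$ with $P\cdot Q_r=1$.

The hypotheses still hold, and we have halved $Q$ at cost $O(|P|^{2/3})$. Alternate the roles of the two chains. The costs decrease geometrically, and we end with two crossing links of weight $1$. ∎

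It remains to enforce $i\le j$. Discarding a cycle can change crossing parities, but we will see that any such change itself exposes a contact.

**Theorem 2.** *For every three-agent additive SANN instance with bounded densities, an $\varepsilon$-equitable division with the identity ordering can be found deterministically with $O(\varepsilon^{-2/3})$ evaluation queries.*

*Proof.* By Lemma 1, it suffices to find an $O(\delta)$-balanced point with $O(T^{2/3})$ queries.

For an $A$-chain $P$, let $\chi(P,b)$ be the parity of its crossings with the downward vertical ray from $b$. For a $B$-chain $Q$, let $\chi(a,Q)$ be the parity of its crossings with the upward vertical ray from $a$. Modulo $2$,
$$P\cdot Q=\sum_{b\in\partial Q}\chi(P,b)+\sum_{a\in\partial P}\chi(a,Q).\tag{2}$$
For single links, this says that two segments cross exactly when their vertical order differs at the two ends of their common horizontal range. The general case follows by summation.

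An *$A$-route for $[i,j]$* is a chain of weight at most $j-i$, with links inside $[i,j]$ and boundary $\{A_i\}\triangle\{A_j\}$. Define $B$-routes likewise. By securing the single link $[i,j]$ and always keeping the path, if there is one, we obtain a route that is safe for any $O(1)$ given points. This costs $O((j-i)^{2/3})$ queries.

We maintain an interval $[i,j]$, with an $A$-route $P$ safe for $B_j$ and a $B$-route $Q$ safe for $A_i$, such that
$$\chi(P,B_j)+\chi(A_i,Q)=1.\tag{3}$$

*Initialization.* Up to scaling and rounding, all points $B_j$ lie in the strip $|y|\le1$, and all points $A_i$ lie in the strip $|y-x|\le1$. Moreover, $A_0$ is $(-5,-5)$ and $B_T$ is $(-4,H(1))$. So each of $A_0,B_T$ lies outside the convex hull of the other sequence. Consequently, every chain of the other sequence is safe for that point, and crosses its ray an even number of times if the chain has no boundary.

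Take the single links $[0,T]$ as routes. The ray from $A_0$ misses the segment $B_0B_T$, and the ray from $B_T$ crosses $A_0A_T$. So (3) holds.

*Bisection.* Suppose that $j-i\ge2$, and let $k=\lfloor(i+j)/2\rfloor$. Compute $A$-routes $P_1,P_2$ and $B$-routes $Q_1,Q_2$ for $[i,k]$ and $[k,j]$. Make each safe for the points of the other sequence with indices $i,k,j$.

Suppose first that $\chi(A_i,Q)\ne\chi(A_i,Q_1+Q_2)$. The chain $Z=Q+Q_1+Q_2$ has no boundary and is safe for $A_0$ and $A_i$. It satisfies $\chi(A_i,Z)=1$ and $\chi(A_0,Z)=0$, so $i>0$. By (2), $Z$ crosses the single $A$-link $[0,i]$ an odd number of times. All indices in $Z$ are at least $i$, so Lemma 5 returns a contact.

If $\chi(P,B_j)\ne\chi(P_1+P_2,B_j)$, the same argument applies to $P+P_1+P_2$ and the $B$-link $[j,T]$.

Otherwise, (2) and (3) give
$$\big[\chi(P_1,B_k)+\chi(A_i,Q_1)\big]+\big[\chi(P_2,B_j)+\chi(A_k,Q_2)\big]+P_1\cdot Q_2=1.$$
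If $P_1\cdot Q_2=1$, Lemma 5 returns a contact. If not, (3) holds for one of the two halves, and we continue there.

*Termination.* If $j=i+1$, then by (3) some point of the segment $A_iA_j$ lies directly below a point of $B_iB_j$. Hence $|F(x_i)-G(x_i)|=O(\delta)$ and $F(x_i)\le O(\delta)$. By (1), the point $(x_i,x_i)$ is $O(\delta)$-balanced.

The costs of the bisection steps decrease geometrically, and Lemma 5 is invoked at most once. The total is $O(T^{2/3})$. ∎

## 4 Hiding a Crossing of Two Curves

Our lower bounds start from a standard pointer-chasing problem, of the kind used for local search [A83].

**Marked cells.** There are $M=N^2$ cells, numbered $0,\dots,M-1$. Some are marked, including cell $0$. The *predecessor* and *successor* of a marked cell are the neighboring marked cells, if they exist. A *probe* reveals whether a cell is marked and, if so, its predecessor and successor. The task is to find the last marked cell $j^*$.

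**Lemma 6.** *Finding $j^*$ takes $\Omega(M)$ probes deterministically and $\Omega(\sqrt M)$ probes with randomization.*

*Proof.* Against a deterministic algorithm, maintain an unprobed marked cell $p$, initially $0$. Declare any other newly probed cell unmarked. When $p$ is probed, make the next unprobed cell its successor and the new $p$. All cells before $p$ have been probed. So after fewer than $M-1$ probes, an unprobed cell remains beyond $p$, and $j^*$ is undetermined.

For the randomized bound, split the cells into consecutive blocks $0,\dots,N-1$ of size $N$. Mark cell $0$ and one independent uniform cell in every other block. Count the output as a final probe, and suppose that there are at most $N/3$ probes.

Before probe $r$, reveal the marked cells of blocks $0,\dots,r$ for free. Call probe $r$ *lucky* if it hits a marked cell in a later block. Until the first lucky probe, each unrevealed mark is uniform among the unprobed cells of its block. So some probe is lucky with probability at most $(N/3)/(2N/3)=1/2$. A correct output is lucky. ∎

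### 4.1 A Drawing on Four Lanes

We draw a curve $\alpha$ on the *lanes* $y=0,2$ and a curve $\beta$ on the lanes $y=1,-1$. Each curve has one piece per cell. By default, $\alpha_j$ runs straight from $(3j,0)$ to $(3j+3,0)$, and $\beta_j$ runs straight from $(3j,1)$ to $(3j+3,1)$. There are three exceptions.

- If $j$ has a successor $q$, then $\alpha_j$ is the *detour*
$$(3j,0)\to(3j+1,0)\to(3j+1,2)\to(3q+1,2)\to(3q+1,0)\to(3j+3,0).$$
- If $j$ has a predecessor $p$, then $\beta_j$ is the *detour*
$$(3j,1)\to(3p+2,1)\to(3p+2,-1)\to(3j+2,-1)\to(3j+2,1)\to(3j+3,1).$$
- The piece $\beta_0$ is $(0,-1)\to(2,-1)\to(2,1)\to(3,1)$.

One probe of cell $j$ determines $\alpha_j$ and $\beta_j$.

```
lane  2   aaaaaaaaaaaaaaaaaaaaaaaaaaaaaaa
              a                 a
lane  1   bb  a  bbbbbbbbbbbbb  a  bbbbbb
              a  b              a  b
lane  0   aaaaa  b  aaaaaaaaaaaaa  b  aaa
                 b                 b
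lane -1   bbbbbbbbbbbbbbbbbbbbbbbbbbbbbbb
             cell p            cell q
```

*Figure 1: The images of $\alpha$ (a) and $\beta$ (b) near consecutive marked cells $0<p<q<j^*$.*

**Lemma 7.** *The only piece of $\beta$ that meets $\alpha$ is $\beta_{j^*}$.*

*Proof.* The curves use different lanes, and their vertical segments have different abscissas. So they can meet only at $(3j+1,1)$ or $(3j+2,0)$, with $j$ marked. On lane $1$, the curve $\beta$ avoids $3j<x<3j+2$ for every marked $j$. On lane $0$, the curve $\alpha$ avoids $3j+1<x<3j+3$ for every marked $j\ne j^*$. This leaves the point $(3j^*+2,0)$, which lies on no other piece of $\beta$. ∎

### 4.2 Two Layouts

We redraw these curves in two ways, both of which preserve Lemma 7. The first shortens the detours. The second conceals the detours of $\beta$ from cut queries.

**The serpentine layout.** Let $W=3N$. Cut the drawing into $N$ rows of $N$ cells. Place lane $\lambda$ of row $r$ on $[0,W]\times\{8r+\lambda\}$, for $0\le r<N$. For $r<N-1$, join it to the next row by the *connector*
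$$\begin{aligned}(W,8r+\lambda)&\to(W+3-\lambda,\,8r+\lambda)\to(W+3-\lambda,\,8r+5-\lambda)\\&\to(-2-\lambda,\,8r+5-\lambda)\to(-2-\lambda,\,8r+8+\lambda)\to(0,\,8r+8+\lambda).\end{aligned}$$
The turns are nested, so the four lanes remain disjoint. All pieces follow the bent lanes. A piece belonging to the last cell of a row finishes its route and then traverses the connector of its lane.

Now let row $r$ lie strictly between the rows of two consecutive marked cells. Exactly one detour of each curve passes this row. We make both detours skip it, on all their lanes, by using the vertical *bridges*
$$\begin{aligned}&\{-2-\lambda\}\times[8r+\lambda,\ 8r+5-\lambda]&&\text{for }\lambda=1,2,\\&\{W+3-\lambda\}\times[8r-3-\lambda,\ 8r+\lambda]&&\text{for }\lambda=0,-1.\end{aligned}$$
Each bridge joins two points of its own lane.

The bridges of lanes $2$ and $-1$ meet no other lane. The bridge of lane $1$ crosses only lane $2$, inside the portion that lane $2$ skips. The bridge of lane $0$ crosses only lane $-1$, again inside the skipped portion. No piece uses these portions of lanes $2$ and $-1$, so no intersection is created.

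A run of skipped rows is now passed along a single vertical segment. Hence every piece has length $O(N)$.

Finally, append fixed *tails*. Continue $\alpha$ right to $x=W+5$ and down to $(W+5,0)$. Continue $\beta$ up to $(W,8N)$ and left to $(0,8N)$.

**The comb layout.** Return to the straight drawing, and raise lane $2$ to height $5M$. End each piece $\beta_j$ with a round trip along the *tooth* $\{3j+3\}\times[1,4M]$. The teeth miss $\alpha$. Give $\beta$ the tail $(3M,1)\to(3M,6M)\to(0,6M)$.

Then apply the shear $(x,y)\mapsto(x+z(y),y)$. Here $z$ vanishes outside $[M,4M]$ and interpolates linearly the values $0,10M,-10M,0$ at $M,2M,3M,4M$. The shear and its inverse are $O(1)$-Lipschitz. So every piece has length $O(M)$.

**Lemma 8.** *Fix $\gamma\in(0,1]$. Let $T=M^{3/2}$ for the serpentine layout and $T=M^2$ for the comb layout. Every marking determines piecewise linear maps $\alpha,\beta:\mathbb R\to\mathbb R^2$ with the following properties.*

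1. *For $|\sigma|\ge1$, we have $\alpha(\sigma)=(\sigma,0)$ and $\beta(\sigma)=(0,\sigma)$. For $\frac12\le|\sigma|\le1$, the curves move forward along these same axes at speed at most $2$. For $|\sigma|\le\frac12$, their speed is at most $\gamma$.*
2. *The interval $[-\frac14,\frac14]$ is split into $M$ equal slots. A probe of cell $j$ determines both maps on slot $j$. Outside the interiors of the slots, the maps do not depend on the marking.*
3. *If $\|\alpha(\sigma)-\beta(\sigma')\|<c/T$, where $c>0$ depends only on $\gamma$, then $\sigma'$ is interior to slot $j^*$.*
4. *In the comb layout, let $\varphi(x,y)=\kappa x+y$ with $|\kappa|\ge2$. Then a cut query to the function $\varphi\circ\beta$ can be answered with two probes.*

*Proof.* In both layouts, $\alpha$ starts and ends on the horizontal axis, and $\beta$ starts and ends on the vertical axis. Prolong them outward along these axes. Neither the tails nor these rays create intersections.

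Scale the plane by $\eta/T$, for a small constant $\eta>0$. Let the curves rest on $[-\frac12,-\frac14]$, traverse piece $j$ in slot $j$, and traverse their tails on $[\frac14,\frac12]$. In the comb layout, traverse each tooth at constant speed during the second half of its slot. Interpolate linearly on $\frac12\le|\sigma|\le1$. Pieces and tails had length $O(T/M)$ before scaling, so the speed on $[-\frac12,\frac12]$ is $O(\eta)$. This gives properties 1 and 2.

Before shearing and scaling, all paths are unions of edges of the integer grid, so disjoint ones are at distance at least $1$. Property 3 now follows from Lemma 7.

For property 4, use unscaled coordinates. Apart from their teeth, the pieces of $\beta$ lie in the box $D=[0,3M]\times[-1,1]$. The function $x+y/\kappa$ maps $D$ into $[-\frac12,3M+\frac12]$. On each tooth it takes a value at least $9M$ and a value at most $-5M$.

Thus a level in $\varphi(D)$ is attained in every slot, and the search for its nearest occurrence enters at most two slots. Any other level is attained only on teeth or outside the slots, where $\beta$ is known without probes. ∎

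**Corollary 1.** *Let $\alpha,\beta:[-1,1]\to[-1,1]^2$ be $2$-Lipschitz curves given by evaluation oracles. Suppose that $\alpha$ joins the left and right sides of the square, and $\beta$ joins the bottom and top. The deterministic query complexity of finding $\sigma,\sigma'$ with $\|\alpha(\sigma)-\beta(\sigma')\|\le\varepsilon$ is $\Theta(\varepsilon^{-2/3})$.*

*Proof.* The lower bound follows from Lemmas 6 and 8, using the serpentine layout.

For the upper bound, prolong each curve at both ends by a unit segment perpendicular to the side of the square. Discretize the curves as in Section 3.2, with $T=\Theta(1/\varepsilon)$. The two links $[0,T]$ cross, and each is safe for the endpoints of the other. So Lemma 5 finds two points within distance $\varepsilon$. Projecting them onto the square puts them on the original curves and does not increase their distance. ∎

## 5 Lower Bounds for Value-Ordered Instances

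An algorithm may choose any ordering of the agents, so every ordering must be made hard. We start from a positive instance in which different orderings use different cut points. We then plant the curves near each of its equitable divisions.

**Lemma 9.** *For every $n\ge3$, there is an instance with densities in $[\frac12,2]$, with all $F_i(1)=1$, and with $F_1>\dots>F_n$ on $(0,1)$, that has the following properties. Each ordering $\pi$ has a unique equitable division. The cuts $t_k^\pi$ of these divisions, over all $\pi$ and $1\le k<n$, are distinct points of $(0,1)$. All densities equal $1$ near each of these points.*

*Proof.* For $1\le k<n$, choose small numbers $d_{1,k}>\dots>d_{n,k}>0$, with the whole family linearly independent over $\mathbb Q$. Set $F_i(t)=t+d_{i,k}$ for $|t-k/n|\le1/(4n)$. Set $F_i(0)=0$ and $F_i(1)=1$, and interpolate linearly.

The densities are positive, so raising the common value moves every cut to the right, including $t_n$. Each ordering therefore has at most one equitable division.

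With $d_{i,0}=d_{i,n}=0$, require the values $t_k-t_{k-1}+d_{\pi(k),k}-d_{\pi(k),k-1}$ to be equal. Solving gives
$$t_k^\pi=\frac kn+\sum_{l=1}^{n-1}\Big[\Big(\frac kn-\mathbf 1_{l\le k}\Big)d_{\pi(l),l}-\Big(\frac kn-\mathbf 1_{l<k}\Big)d_{\pi(l+1),l}\Big].$$
If the $d_{i,k}$ are small, then $|t_k^\pi-k/n|<1/(4n)$, so these cuts do form an equitable division.

No coefficient in the sum vanishes. By linear independence, $t_k^\pi$ determines the set $\{\pi(l),\pi(l+1)\}$ for each $l$. For $n\ge3$, these sets determine $\pi$. ∎

**Planting.** Fix this instance. Choose disjoint closed intervals $U_k^\pi\subset(0,1)$, centered at the points $t_k^\pi$, on which all densities equal $1$. Let $\rho>0$ be small. Suppose that $\ell_k,r_k:\mathbb R\to\mathbb R$, for $1\le k<n$, are $3$-Lipschitz functions that equal the identity outside $[-n\rho,n\rho]$. On each $U_k^\pi$, change the cdfs of the two agents adjacent to that cut:
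$$\begin{aligned}\widetilde F_{\pi(k)}(t_k^\pi+\sigma)&=F_{\pi(k)}(t_k^\pi)+\ell_k(\sigma),\\ \widetilde F_{\pi(k+1)}(t_k^\pi+\sigma)&=F_{\pi(k+1)}(t_k^\pi)+r_k(\sigma).\end{aligned}$$

Each cdf changes by $O(\rho)$. So for small $\rho$, the new instance is value-ordered, with densities in $[-3,3]$ and total values $1$.

An $\varepsilon$-equitable division of the new instance is $(\varepsilon+O(\rho))$-equitable in the old one. By uniqueness and compactness, if its ordering is $\pi$, then its $k$th cut has the form $t_k^\pi+\sigma_k\in U_k^\pi$. This holds once $\rho$ and $\varepsilon$ are below a threshold that depends only on $n$. We fix such a $\rho$.

The value of the $k$th piece then exceeds the old common value by the *offset*
$$\ell_k(\sigma_k)-r_{k-1}(\sigma_{k-1}),\tag{4}$$
where the terms $r_0$ and $\ell_n$ are zero. The offsets differ pairwise by at most $\varepsilon$.

From now on, we replace the curves of Lemma 8 by $\rho\alpha(\sigma/\rho)$ and $\rho\beta(\sigma/\rho)$. This preserves speeds, and it scales the slots and the constant $c$ by $\rho$. We take $\gamma$ sufficiently small in terms of $n$. Any function $\ell_k$ or $r_k$ not specified below is the identity.

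**Theorem 3.** *Fix $n\ge3$. With evaluation queries alone, finding an $\varepsilon$-equitable division takes $\Omega(\varepsilon^{-2/3})$ queries deterministically and $\Omega(\varepsilon^{-1/3})$ queries with randomization. This holds for value-ordered instances with densities in $[-3,3]$ and total values $1$, even if any ordering may be output.*

*Proof.* Use the serpentine layout. Let $m=n-2$, and let $\Lambda$ be the invertible linear map $\Lambda(x,y)=(x-y/m,\ 2x+y)$. Define $\ell_1,r_1,\ell_2,r_2$ by
$$(\ell_1,\ \ell_1+r_1)=\Lambda\alpha,\qquad(-r_2/m,\ \ell_2)=\Lambda\beta.$$
Where $\alpha=(u,0)$, we get $\ell_1=r_1=u$. Where $\beta=(0,u)$, we get $\ell_2=r_2=u$. So by Lemma 8(1), these functions can be planted.

Consider an $\varepsilon$-equitable division. By (4), the first two offsets are $\ell_1(\sigma_1)$ and $\ell_2(\sigma_2)-r_1(\sigma_1)$. The remaining $m$ offsets telescope, with average $-r_2(\sigma_2)/m$. These three numbers differ by at most $\varepsilon$, and hence
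$$\|\Lambda\alpha(\sigma_1)-\Lambda\beta(\sigma_2)\|\le\varepsilon.$$
By Lemma 8(3), for a suitable $M=\Theta(\varepsilon^{-2/3})$, the second cut identifies $j^*$. Each evaluation query can be answered with one probe, so Lemma 6 gives both bounds. ∎

By Theorem 1, this encoding cannot withstand cut queries when $n=3$. A fourth agent allows us to read the parameter of $\alpha$ twice, once from each end of the cake. We can then store each coordinate of $\alpha$ as a small perturbation of a monotone function, where cut queries reveal little. The curve $\beta$ is protected by its teeth.

**Theorem 4.** *Fix $n\ge4$. With evaluation and cut queries, finding an $\varepsilon$-equitable division takes $\Omega(\varepsilon^{-1/2})$ queries deterministically and $\Omega(\varepsilon^{-1/4})$ queries with randomization. This holds for value-ordered instances with densities in $[-3,3]$ and total values $1$, even if any ordering may be output.*

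*Proof.* Use the comb layout. Let $m=n-3$, and let $\Lambda$ be the invertible linear map $\Lambda(x,y)=(2x+y,\ -(m+1)x+y)$. Write $(a,b)=\Lambda\alpha$, and define
$$r_1(\sigma)=a(\sigma)-\sigma,\qquad(\ell_2,r_2)=\Lambda\beta,\qquad\ell_3(\sigma)=b(-\sigma/m)-\sigma/m.$$
By Lemma 8(1), these functions equal the identity for $|\sigma|\ge m\rho$. Where the curves move along the axes, the slopes lie in $[-1,3]$. Elsewhere, $\ell_2$ and $r_2$ have slope $O(\gamma)$, while $r_1$ and $\ell_3$ have slope $-1+O(\gamma)$. So the functions can be planted.

*Decoding.* Consider an $\varepsilon$-equitable division, and put $\sigma'=-\sigma_3/m$. By (4), the first three offsets are
$$\sigma_1,\qquad\sigma_1+\ell_2(\sigma_2)-a(\sigma_1),\qquad\sigma'+b(\sigma')-r_2(\sigma_2).$$
The remaining $m$ offsets have average $\sigma'$. Therefore
$$|a(\sigma_1)-\ell_2(\sigma_2)|\le\varepsilon,\qquad|b(\sigma')-r_2(\sigma_2)|\le\varepsilon,\qquad|\sigma_1-\sigma'|\le\varepsilon.$$
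Since $b$ is $O(1)$-Lipschitz, we get $\|\alpha(\sigma_1)-\beta(\sigma_2)\|=O(\varepsilon)$. By Lemma 8(3), for a suitable $M=\Theta(\varepsilon^{-1/2})$, the second cut identifies $j^*$.

*Answering queries.* An evaluation query needs at most one probe. Each cdf depends on the marking only inside $O(1)$ intervals $U_k^\pi$. So it suffices to answer a cut query within each of these intervals with $O(1)$ probes.

On an interval carrying $\ell_2$ or $r_2$, apply Lemma 8(4) with $\kappa=2$ or $\kappa=-(m+1)$.

On an interval carrying $r_1$ or $\ell_3$, the cdf is strictly decreasing across the stretch corresponding to the slots. Its values at the slot boundaries do not depend on the marking. So the requested level occurs in the interior of at most one slot, which is known in advance, and one probe suffices.

Lemma 6 now gives both bounds. ∎

**Remark.** In both theorems, the densities are negative only on a set of length $O(\rho)$, and $\rho$ may be any sufficiently small constant. Thus the lower bounds persist, with smaller constants, when negative values are confined to an arbitrarily small fixed fraction of the cake.

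## 6 Conclusion

For additive SANN instances with bounded densities, polylogarithmically many evaluation and cut queries suffice exactly when there are at most three agents. The same threshold holds for value-ordered instances with nonnegative total values. From four agents on, the divisions guaranteed by [BSV24] take exponentially more queries to approximate than those of nonnegative instances.

Several gaps remain. For $n\ge4$, the deterministic exponent with cut queries lies between $1/2$ and $1$, and it may depend on $n$. For three agents without cut queries, the randomized exponent lies between $1/3$ and $2/3$. Finally, our hard densities change sign many times, so the lower bounds do not apply to the split-cake instances of [BSV24], whose densities change sign at most twice.
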